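# Near-Optimality of Federated Ensemble Distillation without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated ensemble distillation, a server model is trained to imitate a weighted average of client predictions. Jang, Park and Lee (2025) proved that, with density-proportional weights, the excess loss of this model is at most its distillation loss plus a distribution discrepancy. Their proof first shows by convexity that the ensemble is optimal, and then compares the server model with the ensemble. We show that the first stage is unnecessary: the same bound follows by comparing the server model with each client and averaging. The argument uses no auxiliary theorem, and it remains valid for a loss under which the ensemble is not optimal. We also prove the accompanying results on ensemble optimality and discriminator weights, where we do not improve on the known arguments. Finally, we remove a factor proportional to the number of clients from the generalization bound.

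## 1. Introduction

Federated learning (FL) trains one model from data that remain with many clients (McMahan et al., 2017). When the client distributions differ, averaging model parameters can work poorly. Ensemble distillation responds by combining the clients' predictions into pseudo-labels and fitting the server model to them (Lin et al., 2020). The question is then how much each client should count at each input.

Jang, Park and Lee (2025), hereafter JPL, weight each client by its share of the data density, which their algorithm FedGO computes from discriminators. We take their main theorem to be the resulting **near-optimality of the distilled model**: their Corollary 3.3 applied to the ensemble of their Theorem 3.4. The shortest earlier proof we know is theirs, with the convexity step written as in Mansour, Mohri and Rostamizadeh (2009a).

This paper makes the following contributions:

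- We prove near-optimality with the same hypotheses and constants by integrating one pointwise inequality (Theorem 1). The proof uses neither Jensen's inequality nor the loss of the ensemble.
- We show that this is a different proof. It works for a non-convex loss under which the intermediate theorem of the earlier proof is false (Section 4).
- We replace the union bound in JPL's generalization theorem by one application of Markov's inequality. For $K\ge2$ clients, this reduces a factor $K$ to $2$ (Theorem 4).

We also prove ensemble optimality and the discriminator formula in full (Theorems 2 and 3). For those two statements taken alone, our proofs are the known ones rearranged, and we claim no simplification.

## 2. System Model and Related Work

**Federated Learning.** There are $K$ clients, an input space $\mathcal X$, a labeling function $y$, a model class $\mathcal H$ and a nonnegative loss $l$. Client $k$ holds $n_k\ge1$ i.i.d. samples from a distribution $p_k$. Put
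$$\pi_k=\frac{n_k}{\sum_i n_i},\qquad p=\sum_k\pi_kp_k.$$
For a distribution $q$, write
$$\mathcal L_q(h,g)=\mathbf E_q[l(h(x),g(x))],\qquad \mathcal L_q(h)=\mathcal L_q(h,y),$$
and let $h_q^*$ be any minimizer of $\mathcal L_q$ over $\mathcal H$. As in JPL, minimizers are assumed to exist. All functions, including suprema, are assumed measurable. We identify the client and generator distributions with their densities relative to a common $\sigma$-finite measure $\mu$, such as their sum.

The *binary setting*, in which JPL formally state their distillation and generalization bounds, means that
$$h(x)\in\{0,1\}\ \text{ for } h\in\mathcal H,\qquad y(x)\in[0,1],\qquad l(a,b)=|a-b|.$$

**Federated Ensemble Distillation.** Weight functions are maps $w_k:\mathcal X\to[0,1]$ with $\sum_kw_k=1$. The class $\bar{\mathcal H}\supseteq\mathcal H$ consists of all ensembles $\sum_{k=1}^Kw_kh_k$ with $h_k\in\mathcal H$. We call the weights *matched* if
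$$p\,w_k=\pi_kp_k\quad\mu\text{-a.e., for every }k. \tag{1}$$
Equivalently, $w_k$ agrees $p$-almost everywhere with JPL's weight $w_k^*=\pi_kp_k/p$.

The server distills on a distribution $p_s$. Its distance from $p$ is measured by the discrepancy (Ben-David et al., 2010; Mansour et al., 2009b)
$$d_{\bar{\mathcal H}\triangle\bar{\mathcal H}}(p,p_s)=2\sup_{g,g'\in\bar{\mathcal H}}\big|\mathcal L_p(g,g')-\mathcal L_{p_s}(g,g')\big|. \tag{2}$$
JPL use the quantity in this form, but introduce it through the XOR of binary functions. Appendix A shows that Theorem 1 also holds when the supremum is restricted to binary $g,g'$.

Matched weights are the distribution weighted combining rule of Mansour et al. (2008). For a convex loss, the inequality
$$\mathcal L_p\Big(\sum_kw_k^*h_k\Big)\le\sum_k\pi_k\mathcal L_{p_k}(h_k)$$
is derived in three lines by Mansour et al. (2009a, proof of Theorem 2). It reappears as JPL's Lemma B.1. Hoffman et al. (2018) treat stochastic labels, and Cortes et al. (2021) obtain the weights from a domain classifier. Kovalchuk et al. (2025) use density-based weights in federated distillation and analyze convergence in terms of the error of the ensemble.

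These analyses pass through the quality of the combined prediction. We work instead with the weighted average of the individual losses, which is familiar from mixtures of experts (Jacobs et al., 1991) and as the Gibbs risk in PAC-Bayesian theory. Applying a triangle inequality source by source is also an established idea (Crammer et al., 2008). Our observation is that, together with (1), these two devices produce exactly JPL's distillation term.

**Generative Adversarial Network.** Given a generator with distribution $p_g$, client $k$'s discriminator $D_k$ is *optimal* if it maximizes
$$V_k(D)=\int\big[p_k\log D+p_g\log(1-D)\big]\,d\mu,$$
where $0\log0=0$. The maximum may be taken over all functions into $[0,1]$, or over all functions into $(0,1)$. Goodfellow et al. (2014, Proposition 1) identified the maximizer, and we repeat their calculation in Appendix C.

## 3. Theoretical Results

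Section 3.1 bounds the loss of the server model. Section 3.2 treats the ensemble and the computation of its weights.

### 3.1. Ensemble Distillation without an Optimal Model Ensemble

**Theorem 1 (near-optimality; JPL, Corollary 3.3 with Theorem 3.4).** *In the binary setting, let the weights be matched and let $\bar h=\sum_kw_kh_{p_k}^*$. For every $h\in\mathcal H$ and every distribution $p_s$,*
$$\mathcal L_p(h_p^*)\le\mathcal L_p(h)\le\mathcal L_p(h_p^*)+\mathcal L_{p_s}(h,\bar h)+\tfrac12d_{\bar{\mathcal H}\triangle\bar{\mathcal H}}(p,p_s).$$

The full proof is in Appendix A, and its idea is as follows. The server's loss exceeds a client's loss by at most their disagreement. A binary prediction lies on one side of all the client predictions, so its average disagreement with the clients equals its distance to the pseudo-label. Under matched weights, each client's loss is evaluated on its own distribution, where that client is optimal.

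### 3.2. Client Weighting

JPL call an ensemble *optimal* when its loss under $p$ is at most $\mathcal L_p(h_p^*)$. Theorem 1 does not rely on the next result.

**Theorem 2 (JPL, Theorem 3.4).** *Suppose that predictions lie in a convex set and that $l$ is convex in its first argument. For matched weights,*
$$\mathcal L_p\Big(\sum_kw_kh_{p_k}^*\Big)\le\mathcal L_p(h_p^*).$$

The proof is in Appendix B. The server does not know the densities in (1), but it can recover the weights from the discriminator odds $\Phi_k=D_k/(1-D_k)$.

**Theorem 3 (JPL, Theorem 3.6).** *If every $D_k$ is optimal, then*
$$\frac{n_k\Phi_k}{\sum_in_i\Phi_i}=w_k^*\qquad\mu\text{-a.e. on }\{p_g>0,\ p>0\}.$$
*If every $D_k$ also takes values in $(0,1)$, then $\{p_g>0\}$ and $\{p>0\}$ agree up to a null set, so the odds weights are matched.*

The proof is in Appendix C. Under its last hypothesis, which is the one JPL make, Theorems 1 and 2 apply to the FedGO weights.

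## 4. Comparison with the Earlier Proof

**Steps.** The table lists what each proof of Theorem 1 requires.

| Step | Earlier proof | This proof |
|---|---|---|
| Jensen's inequality, to bound the ensemble's loss | Used | Not used |
| Triangle inequality | Through the ensemble | Through each client |
| Optimality of each client on its own distribution | Used | Used |
| Change from $p$ to $p_s$ | Used | Used |
| Ensemble optimality as an intermediate theorem | Used | Not used |

The only additional fact we use is that absolute values add when the summands have the same sign.

**The omitted stage contains Jensen's inequality.** Fix predictions $a_1,\dots,a_K$ and a label $y_0$. Let $\mathcal X=\mathbb Z/K\mathbb Z$, let every $p_k$ be uniform, let the $n_k$ be equal, and let $y\equiv y_0$. Take $\mathcal H=\{h_1,\dots,h_K\}$ with $h_k(x)=a_{k+x}$, where indices are read modulo $K$.

All these models have the same loss, so client $k$ may choose $h_k$ as its minimizer. The ensemble is then constant, and Theorem 2 reads
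$$l\Big(\frac1K\sum_ka_k,\,y_0\Big)\le\frac1K\sum_kl(a_k,y_0). \tag{3}$$
Thus any proof of Theorem 2 also proves Jensen's inequality with equal weights.

**The new proof survives when that stage fails.** In the binary setting, replace the loss by $l(a,b)=\sqrt{|a-b|}$. For $K=2$, $(a_1,a_2)=(0,1)$ and $y_0=0$, inequality (3) would say $1/\sqrt2\le1/2$. So the ensemble need not be optimal.

The conclusion of Theorem 1 nevertheless holds for this loss. It obeys the triangle inequality, and for binary $h,h_1,\dots,h_K$,
$$\sum_kw_k\,l(h,h_k)=|h-\bar h|\le l(h,\bar h).$$
These are the only properties of the loss needed in the proof in Appendix A.

## 5. Conclusion

The near-optimality of the distilled model follows from an averaged triangle inequality and the optimality of each client on its own distribution. Convexity is needed only for the separate claim that the ensemble itself is optimal. Appendix D gives the sharper generalization bound, and Appendix E states the limitations.

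## References

- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
- C. Cortes, M. Mohri, A. T. Suresh and N. Zhang. A discriminative technique for multiple-source adaptation. *ICML*, 2021. arXiv:2008.11036.
- K. Crammer, M. Kearns and J. Wortman. Learning from multiple sources. *JMLR*, 2008.
- I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.
- J. Hoffman, M. Mohri and N. Zhang. Algorithms and theory for multiple-source adaptation. *NeurIPS*, 2018. arXiv:1805.08727.
- R. Jacobs, M. Jordan, S. Nowlan and G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.
- W.-J. Jang, H.-S. Park and S.-H. Lee. Provably near-optimal federated ensemble distillation with negligible overhead. *ICML*, 2025. arXiv:2502.06349.
- V. Kovalchuk et al. Who to trust? Aggregating client predictions in federated distillation. arXiv:2509.15147, 2025.
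- T. Lin, L. Kong, S. Stich and M. Jaggi. Ensemble distillation for robust model fusion in federated learning. *NeurIPS*, 2020.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. *UAI*, 2009a. arXiv:1205.2628.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009b. arXiv:0902.3430.
- P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 2000.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A. Proof of Theorem 1

*Proof.* The lower bound is the definition of $h_p^*$. Write $h_k=h_{p_k}^*$. By (1) and the optimality of each $h_k$,
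$$\mathbf E_p\Big[\sum_kw_k\,l(h_k,y)\Big]=\sum_k\pi_k\mathcal L_{p_k}(h_k)\le\sum_k\pi_k\mathcal L_{p_k}(h_p^*)=\mathcal L_p(h_p^*). \tag{4}$$
At each $x$, the differences $h-h_k$ are all nonnegative if $h=1$ and all nonpositive if $h=0$. Hence
$$|h-y|\le\sum_kw_k\big(|h_k-y|+|h-h_k|\big)=\sum_kw_k|h_k-y|+|h-\bar h|. \tag{5}$$
Integrate (5) against $p$. By (4), the first term contributes at most $\mathcal L_p(h_p^*)$. Since $h,\bar h\in\bar{\mathcal H}$, definition (2) shows that the second contributes at most $\mathcal L_{p_s}(h,\bar h)+\frac12d_{\bar{\mathcal H}\triangle\bar{\mathcal H}}(p,p_s)$. ∎

The two remarks below cover variants of the statement.

**The XOR definition of the discrepancy.** For $t\in(0,1)$, let $g_t=\mathbf 1\{\bar h>t\}$. At each $x$, the value $g_t(x)$ equals some $h_k(x)$. Putting weight one on the first such $k$ shows that $g_t\in\bar{\mathcal H}$. Since $h$ is binary, $|h-\bar h|=\int_0^1|h-g_t|\,dt$, and so
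$$\mathcal L_p(h,\bar h)-\mathcal L_{p_s}(h,\bar h)=\int_0^1\Big(\Pr_p[h\ne g_t]-\Pr_{p_s}[h\ne g_t]\Big)\,dt.$$
The last step of the proof therefore needs only binary pairs in (2).

**Arbitrary ensembles.** For any $\bar h\in\bar{\mathcal H}$, integrate $|h-y|\le|\bar h-y|+|h-\bar h|$ and treat the last term as above. This gives the upper bound with $\mathcal L_p(\bar h)$ in place of $\mathcal L_p(h_p^*)$, which is JPL's Theorem 3.2 by their own argument. Their Corollary 3.3 for any other optimal ensemble follows at once.

## B. Proof of Theorem 2

*Proof.* Write $h_k=h_{p_k}^*$. Convexity gives $l(\sum_kw_kh_k,y)\le\sum_kw_k\,l(h_k,y)$ at every $x$. Integrate against $p$ and apply (4), whose derivation holds for any loss. ∎

## C. Proof of Theorem 3

*Proof.* Fix $k$. On $E=\{p_k+p_g>0\}$, put $t^*=p_k/(p_k+p_g)$. For $0<t<1$,
$$\frac{d}{dt}\big[p_k\log t+p_g\log(1-t)\big]=\frac{(p_k+p_g)(t^*-t)}{t(1-t)}.$$
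Replacing $D_k$ by $(D_k+t^*)/2$ on $E$ preserves its permitted range and strictly increases the integrand wherever $D_k\ne t^*$. The value $V_k(D_k)$ is finite, since $0\ge V_k(D_k)\ge V_k(1/2)=-\log4$. Optimality thus forces $D_k=t^*$ a.e. on $E$. Consequently
$$(1-D_k)\,p_k=D_k\,p_g\quad\mu\text{-a.e.} \tag{6}$$

Almost everywhere on $\{p_g>0\}$, this gives $D_k<1$ and $\Phi_k=p_k/p_g$. The common factor $1/p_g$ cancels on normalizing, which proves the formula. If $0<D_k<1$ for every $k$, then (6) also shows that each $p_k$ vanishes exactly where $p_g$ does, up to a null set. The same then holds for $p$. ∎

## D. Generalization Bound without a Union Bound

Let $\hat p_k$ be client $k$'s empirical distribution. Let $\tau_{\mathcal H}(m)$ be the largest number of labelings that $\mathcal H$ induces on $m$ points.

**Theorem 4.** *In the binary setting, let $\hat h_k\in\mathcal H$ depend arbitrarily on the samples, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
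$$\mathcal L_p\Big(\sum_kw_k^*\hat h_k\Big)\le\sum_k\pi_k\Big[\mathcal L_{\hat p_k}(\hat h_k)+\frac{r_k}{\delta}\Big],\qquad r_k=\sqrt{\frac{2\log(2\tau_{\mathcal H}(2n_k))}{n_k}}.$$

*Proof.* Put $Z_k=\sup_{h\in\mathcal H}|\mathcal L_{p_k}(h)-\mathcal L_{\hat p_k}(h)|$. The triangle inequality and (1) give
$$\mathcal L_p\Big(\sum_kw_k^*\hat h_k\Big)\le\sum_k\pi_k\mathcal L_{p_k}(\hat h_k)\le\sum_k\pi_k\mathcal L_{\hat p_k}(\hat h_k)+\sum_k\pi_kZ_k.$$
By Markov's inequality applied to $\sum_k\pi_kZ_k$, it suffices to show that $\mathbf EZ_k\le r_k$. We use classical symmetrization (see Shalev-Shwartz and Ben-David, 2014, Chapter 6) and the exponential moment argument of Massart (2000).

Let $m=n_k$ and $N=2\tau_{\mathcal H}(2m)$. Let $(x_i)$ be client $k$'s sample, $(x_i')$ an independent copy, and $(\varepsilon_i)$ independent uniform signs. Set
$$a_i(h)=|h(x_i')-y(x_i')|-|h(x_i)-y(x_i)|\in[-1,1].$$
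Moving the expectation over the copy outside the supremum, and then swapping $x_i$ and $x_i'$ at random, gives
$$m\,\mathbf EZ_k\le\mathbf E\sup_h\Big|\sum_ia_i(h)\Big|=\mathbf E\sup_h\Big|\sum_i\varepsilon_ia_i(h)\Big|.$$
Given both samples, the vectors $\pm a(h)$ form a set $A$ of size at most $N$. For $\lambda>0$,
$$\exp\Big(\lambda\,\mathbf E_\varepsilon\max_{a\in A}\langle\varepsilon,a\rangle\Big)\le\sum_{a\in A}\prod_i\cosh(\lambda a_i)\le Ne^{m\lambda^2/2}.$$
Taking $\lambda=\sqrt{2\log N/m}$ yields $m\,\mathbf EZ_k\le\sqrt{2m\log N}=m\,r_k$. ∎

For $K\ge2$,
$$\frac{r_k}{\delta}\le2\cdot\frac{1+\sqrt{\log\tau_{\mathcal H}(2n_k)}}{\delta\sqrt{2n_k}}\le K\cdot\frac{4+\sqrt{\log\tau_{\mathcal H}(2n_k)}}{\delta\sqrt{2n_k}},$$
and the last expression is the error term in JPL's Theorem C.1. Their second inequality also follows, because empirical minimizers satisfy $\sum_k\pi_k\mathcal L_{\hat p_k}(\hat h_k)\le\min_h\sum_k\pi_k\mathcal L_{\hat p_k}(h)$.

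## E. Limitation

The earlier proof was already elementary, and our simplification of Theorem 1 consists of removing one of its two stages. We have no proof of Theorem 2 alone that is simpler than the convexity argument of Mansour et al. For a single client, Theorem 4 recovers JPL's error term only up to a factor of two. As in JPL, Theorems 1–3 assume exact minimizers or optimal discriminators, and do not address whether training finds them.
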